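# Pooling Across Quantiles with Interactive Fixed Effects: The Parametric Rate and Its Computational Price

Claude

*Autonomous unpublished manuscript*

**Abstract**

I study how accurately the coefficient function $u\mapsto\beta_0(u)$ can be estimated in panel quantile regression when the interactive fixed effects have low rank at every quantile level but may be arbitrarily weak and may change with the level. Let $N$ and $T$ both be of order $n$. The rate available without strong factors is $n^{-1/2}$. I show that pooling information across levels yields the parametric rate $n^{-1}$ in integrated loss, up to logarithms. The estimator requires an exhaustive search. A version that uses only convex programs and singular value decompositions attains $n^{-9/10}$. I then prove that estimators of coordinate degree $D\le\sqrt n$ cannot improve on $n^{-9/10}D^{-1/5}$. Under the low-degree heuristic, $9/10$ is therefore the best exponent attainable in polynomial time.

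**Keywords:** Quantile regression process, interactive fixed effects, weak factors, sparsity function, statistical-computational gap.

## 1 Introduction

Quantile regression with interactive fixed effects lets latent factors act differently on different parts of the outcome distribution. Feng (2019) estimates such a model over an interval of quantile levels by a convex, nuclear norm penalized program. When $N\asymp T\asymp n$, his estimator of the common component is nearly optimal, but his rate for the coefficients is $n^{-1/2}$, the square root of the parametric rate. He conjectures that post-regularization can close the gap. The usual route to such a result assumes strong factors. That assumption is restrictive here, because a factor that enters continuously at some quantile level is weak at the nearby levels.

In this paper, I ask whether the low-rank restrictions at *other* quantile levels can take the place of factor strength, and whether a tractable estimator can exploit them. As an illustration, let the conditional quantile be
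$$(1+X_{it})u+\varphi(u)\Lambda_iF_t,$$
where $X_{it}$ is binary and $\Lambda_i,F_t$ are random signs. If $\varphi(u)$ is a small multiple of $n^{-1/2}$, the factor is hidden in the noise at level $u$. Ignoring it shifts the slope by about $-\varphi(u)\varphi'(u)/2$. This bias is much larger than $n^{-1}$ only where $|\varphi'|$ is much larger than $n^{-1/2}$. If that happens on a sizable set of levels, the same matrix $\Lambda F'$ perturbs the conditional densities on all of them, and pooling may reveal it. However, the sign of $\varphi'$ is unknown and may oscillate. The econometrician must then find a rank one component in an array indexed by individuals, periods and quantile levels, which is a computationally difficult task.

I show that both parts of this intuition are correct, with loss measured in $L^2(du)$ and logarithms ignored. First, the parametric rate $n^{-1}$ is attainable with no condition on factor strength or on the stability of the number of factors. Second, a polynomial-time estimator attains $n^{-9/10}$. Third, there are models whose coefficient functions are $n^{-9/10}$ apart and which no statistic of polylogarithmic degree can separate.

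The upper bounds rest on two constructions. One is a first-stage estimator whose error has the modulus of continuity of a Brownian motion in $u$. The other is an estimator of the sparsity function whose errors at different levels cannot line up with any single matrix. A chaining argument over $u$ combines the two.

This paper belongs to the literature on panel quantile regression with factor structures. Belloni et al. (2023), like Feng (2019), do not need strong factors, and their bound for the coefficients is also of order $n^{-1/2}$. Chen (2019), Ando and Bai (2020) and Wang, Su and Zhang (2022) develop distribution theory under strong factors. The quantile factor models of Chen, Dolado and Gonzalo (2021) and Liu (2026) also assume strong factors. For mean regression, Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) obtain the parametric rate with weak factors. I borrow from the latter the use of weights with small operator norm. In quantile regression these weights are multiplied by unknown cell-specific densities, which destroys the operator norm bound. Correcting a penalized quantile process with an estimated sparsity function appears in Bradic and Kolar (2017) for sparse regression.

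The paper also draws on work about computational limits. Gaps between exhaustive search and matrix unfolding for Gaussian tensors are studied by Richard and Montanari (2014) and Zhang and Xia (2018). I use the coordinate degree framework of Hopkins (2018) and Kunisky (2024). Hiding a parameter in the product of two perturbations is a device familiar from Robins et al. (2009). Xie and Huang (2026) give low-degree barriers for linear functionals in sparse regression. To my knowledge, neither the parametric rate without strong factors nor a computational barrier has been established for the coefficient function in the present model.

Section 2 describes the model and the estimator. Section 3 introduces the alignment norm, which measures the gain from pooling. Section 4 states the main results and Section 5 concludes. Appendices A, B and C contain the proofs.

### Notation

The operator, Frobenius, nuclear and maximum norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. The Euclidean norm is $|\cdot|$, the $L^2(\mathcal U)$ norm is $\|\cdot\|_{\mathcal U}$, and $\circ$ is the entrywise product. Let $n=N\wedge T$ and $X\cdot\beta=\sum_jX_j\beta_j$. Projections are orthogonal, and $P^\perp=I-P$.

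Constants $C$, and those implicit in $\lesssim$, depend only on $p,\bar r,K,\mathcal U$ introduced below. I write $\xi\preceq a$ if for every $q>0$ there is $C_q$ such that $\mathbb P(|\xi|>C_q(\log n)^{C_q}a)\le C_qn^{-q}$, uniformly over the model and all indices. Such bounds hold simultaneously over polynomially many indices. Throughout, $n$ is sufficiently large.

## 2 The Model and the Estimator

I condition on the regressors and the fixed effects. Let $F_{it}$, $f_{it}$ and $Q_{it}$ be the distribution function, density and quantile function of $Y_{it}$. On an interval $\mathcal U=[u_-,u_+]\subset(0,1)$ of length $\ell>0$, the $N\times T$ quantile matrix satisfies
$$Q(u)=X\cdot\beta_0(u)+L_0(u),\qquad \operatorname{rank}L_0(u)\le\bar r. \tag{2.1}$$
The number of regressors $p$, the bound $\bar r$ and the constant $K\ge1$ below are fixed and known.

**Assumption 1** (Sampling)**.** *The $Y_{it}$ are independent, and $N\vee T\le Kn$.*

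**Assumption 2** (Conditional Density)**.** *Each $f_{it}$ is $K$-Lipschitz on $\mathbb R$, and $f_{it}(Q_{it}(u))\ge1/K$ for $u\in\mathcal U$.*

**Assumption 3** (Bounds on Magnitude)**.** *$\|X_j\|_\infty$, $\|\beta_0(u)\|_\infty$ and $\|L_0(u)\|_\infty$ are at most $K$ for all $j$ and $u\in\mathcal U$.*

**Assumption 4** (Identification)**.** *There are matrices $A_1,\dots,A_p$ with $\langle A_j,X_l\rangle=NT\,\mathbb 1(j=l)$, $\|A_j\|_\infty\le K$ and $\|A_j\|\le K\sqrt n$.*

Assumption 2 is Feng's density condition, with Lipschitz continuity in place of a bounded derivative. It implies $f_{it}\le K$. It also implies that the *sparsity function* $s_{it}=dQ_{it}/du=1/f_{it}(Q_{it})$ takes values in $[1/K,K]$ and is $K^4$-Lipschitz on $\mathcal U$. No moments of $Y_{it}$ are needed.

Assumption 4 concerns only the observed regressors, and the $A_j$ can be found by convex programming. Suppose $X_{it}$ is any bounded function of the fixed effects plus bounded, independent, centered innovations with a fixed nonsingular covariance. Then, for large $K$, linear combinations of the innovation matrices satisfy the assumption with probability approaching one. Define
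$$\mathcal A(M)=(NT)^{-1}\big(\langle A_j,M\rangle\big)_{j\le p},$$
so that $\mathcal A(X\cdot\beta)=\beta$.

Assign the cells independently and uniformly to six folds $c=0,\dots,5$. Let $\omega^c$ be six times the indicator matrix of fold $c$. Choose $J$ with $\sqrt n\le2^J<2\sqrt n$, and let $h=\ell2^{-J}$ and $u_k=u_-+kh$.

Let $\{\psi_\nu\}$ be the orthonormal Haar basis for functions that are constant on the bins $[u_{k-1},u_k)$. For $m=1,2,4,\dots,2^{J-1}$, the $m$ wavelets with support length $\ell/m$ form a *layer* of size $m$. The constant function forms one more layer, of size one. Put $d_m=\lceil m\wedge(n/m^2)\rceil$, so that
$$d_m\le m<\sqrt n,\qquad m^2d_m\le2n. \tag{2.2}$$
For matrices $M_\nu$ indexed by one layer, the bold letter $\mathbf M$ denotes their $N\times mT$ concatenation.

**Step 1 (Pilot).** At each grid point $u=u_k$, compute Feng's estimator on fold 0:
$$(\check\beta(u),\check L(u))\in\operatorname*{arg\,min}_{\|\beta\|_\infty,\|L\|_\infty\le K}\ \sum_{i,t}\omega^0_{it}\rho_u(Y_{it}-X_{it}'\beta-L_{it})+\lambda\|L\|_*,$$
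where $\rho_u$ is the check function and $\lambda=\sqrt n\log n$. For each cell, let $(\tilde Q_{it,k})_k$ be the Euclidean projection of its fitted quantiles onto
$$\{q:\ h/K\le q_k-q_{k-1}\le Kh,\ \ |q_{k+1}-2q_k+q_{k-1}|\le K^4h^2\ \text{ for all }k\}.$$

**Step 2 (Pseudo-observations).** Let $\tilde s_{it,k}=(\tilde Q_{it,k}-\tilde Q_{it,k-1})/h$. For $u$ in bin $k$, define
$$\Psi_{it}(u)=\tilde s_{it,k}\Big(2-h^{-1}\mathbb 1(\tilde Q_{it,k-1}<Y_{it}\le\tilde Q_{it,k})\Big).$$
This is a noisy but nearly unbiased observation of $s_{it}(u)$. Set $Z^c_\nu=\omega^c\circ\int_{\mathcal U}\Psi\psi_\nu$ for $c=1,\dots,4$.

**Step 3 (First-stage path).** Let $\hat\gamma_\nu=\mathcal A(Z^1_\nu)$. In layers with $m^3\le n$, let $\tilde H_\nu$ be the rank $3\bar r$ truncated singular value decomposition of $Z^1_\nu-X\cdot\hat\gamma_\nu$. In the other layers, let $\tilde H_\nu=0$. With $\phi_\nu(u)=\int_{u_-}^u\psi_\nu$, set
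$$\bar\beta(u)=\check\beta(u_-)+\sum_\nu\hat\gamma_\nu\phi_\nu(u),\qquad \bar L(u)=\check L(u_-)+\sum_\nu\tilde H_\nu\phi_\nu(u),\qquad\bar Q=X\cdot\bar\beta+\bar L.$$

**Step 4 (Pooling).** Form the residuals $W^c_\nu=Z^c_\nu-X\cdot\hat\gamma_\nu-\tilde H_\nu$. Within a layer, define
$$\|\mathbf M\|_{(d)}^2=\max_{\Pi_1,\Pi_2}\sum_\nu\|\Pi_1M_\nu\Pi_2\|_F^2,\qquad \|\mathbf M\|_\diamond=\max_{1\le d\le d_m}d^{-1/2}\|\mathbf M\|_{(d)},$$
where $\Pi_1,\Pi_2$ range over projections of rank at most $d$. For each layer, choose a projection $P$ on $\mathbb R^N$ of rank at most $d_m$ by one of two rules:

- *Exhaustive rule:* minimize $\|P^\perp\mathbf W^2\|_\diamond$.
- *Spectral rule:* minimize $\|P^\perp\mathbf W^2(\mathbf W^3)'\|$, by taking the leading $d_m$ left singular vectors.

With $P$ denoting the projection for the layer of $\nu$, estimate the sparsity matrix by
$$\hat s(u)=\sum_\nu\big(X\cdot\hat\gamma_\nu+\tilde H_\nu+PW^4_\nu\big)\psi_\nu(u).$$

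**Step 5 (Correction).** Compute
$$\hat\beta(u)=\bar\beta(u)+\mathcal A\Big(\omega^5\circ\hat s(u)\circ\big(u-\mathbb 1(Y\le\bar Q(u))\big)\Big), \tag{2.3}$$
and truncate each coordinate to $[-K,K]$.

Call the two resulting estimators $\hat\beta^{\rm ex}$ and $\hat\beta^{\rm sp}$. The second requires only polynomially many convex programs and singular value decompositions, all of polynomial size.

## 3 The Alignment Norm

Let $\beta_0^h$, $L_0^h$ and $Q^h$ be the piecewise linear interpolants on the grid. Set $\gamma_\nu=\int\psi_\nu\,d\beta_0^h$ and $H_\nu=\int\psi_\nu\,dL_0^h$. Then
$$S_\nu\equiv\int_{\mathcal U}s\,\psi_\nu=X\cdot\gamma_\nu+H_\nu .$$
Each $H_\nu$ is a linear combination of $L_0$ at no more than three levels, so its rank is at most $3\bar r$. Hence $E_\nu=H_\nu-\tilde H_\nu$ has rank at most $6\bar r$. Write $\Delta=\bar Q-Q$.

**Lemma 1.** *Under Assumptions 1–4:*

*(i) $\sum_\nu n^2|\hat\gamma_\nu-\gamma_\nu|^2\preceq n$ and $\|E_\nu\|_F\preceq\sqrt n$. In each layer, $\|\mathbf E\|_F^2\preceq nd_m$.*

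*(ii) Simultaneously for all $u,v\in\mathcal U$,*
$$n|\bar\beta(u)-\beta_0(u)|+\|\bar L(u)-L_0(u)\|_*\preceq\sqrt n,\qquad\|\Delta(u)-\Delta(v)\|_F\preceq\sqrt{n|u-v|}\wedge n|u-v|.$$

*Proof.* See Appendix A. □

The main bias in (2.3) is an inner product between $\hat s(u)-s(u)$ and a weighted version of $\Delta(u)$. By Lemma 1(ii), the latter moves slowly in $u$. The bias can therefore be large at many levels only if many of the errors in $\hat s$ point toward a common matrix. To measure this, define the *alignment norm*
$$\kappa(\mathbf M)=\sup_{\|G\|_F\le1}\Big(\sum_\nu\langle M_\nu,G\rangle^2\Big)^{1/2}=\sup_{|w|\le1}\Big\|\sum_\nu w_\nu M_\nu\Big\|_F .$$
Without pooling, Lemma 1(i) gives only $\kappa(\mathbf E)\le\|\mathbf E\|_F\preceq n^{2/3}$. Step 4 replaces the systematic error $\mathbf E$ by $P^\perp\mathbf E$, at the cost of additional independent noise.

**Lemma 2** (Alignment)**.** *Under Assumptions 1–4, in each layer, $\kappa(P^\perp\mathbf E)\preceq n^{1/2}$ under the exhaustive rule and $\kappa(P^\perp\mathbf E)\preceq n^{3/5}$ under the spectral rule.*

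*Proof.* See Appendix A. □

The first bound is what one would obtain if the $E_\nu$ were mutually orthogonal.

## 4 The Main Results

Fix regressors satisfying Assumptions 3 and 4. Define
$$\operatorname{Risk}(\hat\beta)=\sup\big(\mathbb E\|\hat\beta-\beta_0\|_{\mathcal U}^4\big)^{1/4},$$
where the supremum is over all distributions satisfying (2.1) and Assumptions 1–3.

**Theorem 1.** *There is a constant $C$ such that*
$$\operatorname{Risk}(\hat\beta^{\rm ex})\le\frac{C(\log n)^C}{\sqrt{NT}},\qquad \operatorname{Risk}(\hat\beta^{\rm sp})\le\frac{C(\log n)^C}{n^{9/10}}.$$

*Proof.* See Appendix B. □

The first rate is minimax up to logarithms whenever $K$ is large enough to admit Gaussian errors. Indeed, two Gaussian location models whose slopes differ by $1/n$ have bounded Kullback–Leibler divergence. By the Cauchy–Schwarz inequality, the theorem also covers all weighted quantile effects $\int w\beta_0$ with $\|w\|_{\mathcal U}\le1$ at once, however irregular $w$ is.

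I next show that the exponent $9/10$ reflects a feature of the model. A statistic has *coordinate degree* at most $D$ if it is a sum of functions each depending on at most $D$ of the outcomes $Y_{it}$. These functions may depend on $X$ in any way and may take values in $L^2(\mathcal U)$. The class includes all polynomials of degree $D$ in arbitrary transformations of the individual outcomes.

**Theorem 2.** *Let $p=1$ and $\bar r\ge3$, let $K$ exceed a constant depending on $\mathcal U$, and let $X$ be a binary matrix satisfying Assumption 4. There are $\eta_0,C>0$ such that the following hold for $1\le D\le\sqrt n$.*

*(i) Let $0<\eta\le\eta_0$. There are a distribution $\mathbb P_0$ in the model with $\beta_0(u)=u$, and a prior on the model with mixture distribution $\mathbb P_1$, such that*
$$\|\beta_0-\mathrm{id}\|_{\mathcal U}\ge C^{-1}\eta^2n^{-9/10}D^{-1/5}$$
*with prior probability $1-o(1)$, while every real statistic $\Phi\in L^2(\mathbb P_0)$ of coordinate degree at most $2D$ satisfies*
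$$|\mathbb E_1\Phi-\mathbb E_0\Phi|\le C\eta\sqrt{\operatorname{Var}_0\Phi}.$$

*(ii) Every estimator of coordinate degree at most $D$ has $\operatorname{Risk}(\hat\beta)\ge C^{-1}n^{-9/10}D^{-1/5}$.*

*Proof.* See Appendix C. □

Thus an estimator with the risk of $\hat\beta^{\rm ex}$ must have coordinate degree at least $n^{1/2-o(1)}$.

**Remark 1.** Theorems 1 and 2 are unconditional, but their reading in terms of running time is not. Take $D=\lceil\log^2n\rceil$ and $\eta=1/\log n$ in part (i). A polynomial-time estimator with risk $O(n^{-9/10-\epsilon})$, for some $\epsilon>0$, would give a consistent polynomial-time test of $\mathbb P_0$ against $\mathbb P_1$. The low-degree heuristic predicts that no such test exists. The heuristic is unproved, and some general formulations of it are false (Buhai et al., 2025). I also do not claim that $\hat\beta^{\rm sp}$ itself has low coordinate degree. If the prediction is correct for this testing problem, no polynomial-time post-regularization procedure attains the parametric rate uniformly over the model.

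## 5 Concluding Remarks

In balanced panels, low rank across an interval of quantile levels suffices to estimate the coefficient function at the parametric rate in integrated loss, up to logarithms and whatever the strength of the factors. Convex and spectral computations attain $n^{-9/10}$, and a low-degree lower bound has the same exponent. I have not optimized the logarithms or studied finite sample performance. Limiting distributions, dependent outcomes and unbalanced panels remain open.

## Appendix A Proofs of Lemmas 1 and 2

I use two concentration inequalities, often conditionally.

*Bernstein* (Tropp, 2012, Theorem 1.6). Let $M_k$ be independent centered $d_1\times d_2$ matrices with $\|M_k\|\le b$, and let $\sigma^2=\|\sum\mathbb EM_kM_k'\|\vee\|\sum\mathbb EM_k'M_k\|$. Then
$$\mathbb P\Big(\Big\|\sum M_k\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2\sigma^2+2bx/3}\Big). \tag{A.1}$$

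*Functional Hoeffding* (Wainwright, 2019, Theorem 3.26). Let $\Gamma=\sup_g\sum_kg_k(\xi_k)$ with independent $\xi_k$, and suppose $\sum_k(\sup g_k-\inf g_k)^2\le v$ for every $g$. Then
$$\mathbb P(\Gamma\ge\mathbb E\Gamma+x)\le e^{-x^2/(4v)}. \tag{A.2}$$
In particular, independent centered elements of a Hilbert space with norms at most $b_k$ have a sum of norm $\preceq(\sum b_k^2)^{1/2}$.

Assumption 4 gives $n|\mathcal A(M)|\lesssim\|M\|_F\wedge n^{-1/2}\|M\|_*$. It also gives the following separation property. If $G=X\cdot\gamma+M$, then
$$\|M\|_*\lesssim\|M\|_F+n|\gamma|\quad\Longrightarrow\quad n|\gamma|+\|M\|_*\lesssim\|G\|_F. \tag{A.3}$$
To see this, note that the premise yields $\|M\|_*\lesssim\|G\|_F+n|\gamma|$. Since $\gamma=\mathcal A(G)-\mathcal A(M)$, we also have $n|\gamma|\lesssim\|G\|_F+n^{-1/2}\|M\|_*$. Combining the two proves (A.3) for large $n$. The premise always holds when $M$ has bounded rank.

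**Lemma A1.** *At each grid point, $n|\check\beta(u)-\beta_0(u)|+\|\check L(u)-L_0(u)\|_*\preceq\sqrt n$.*

*Proof.* This is Feng's argument applied to one fold. Let $(\gamma,M)$ be the estimation error and $G=X\cdot\gamma+M$. Let $\mathcal L(G)$ be the weighted check loss at $Q(u)+G$ minus its value at $Q(u)$. Optimality gives
$$\mathcal L(G)+\lambda(\|L_0+M\|_*-\|L_0\|_*)\le0.$$

The matrix $\Xi=\omega^0\circ(u-\mathbb 1(Y\le Q(u)))$ has independent, centered, bounded entries. By (A.1), outside an event of superpolynomially small probability, $\|\Xi\|\le\lambda/2$ and $|\langle\Xi,X_j\rangle|\le\lambda n$ for all $j$. Convexity gives $\mathcal L(G)\ge-\langle\Xi,G\rangle$. Splitting $M$ along the singular spaces of $L_0$ gives
$$\|L_0+M\|_*-\|L_0\|_*\ge\|M\|_*-2\sqrt{2\bar r}\|M\|_F.$$
Together these verify the premise of (A.3). Hence $n|\gamma|+\|M\|_*\le C\|G\|_F$ and $\mathcal L(G)\le C\lambda\|G\|_F$.

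Suppose $\|G\|_F\ge x$. By convexity, a rescaling of $G$ has loss at most $C\lambda x$ and lies in
$$\mathcal C=\{G=X\cdot\gamma+M:\ \|G\|_F=x,\ \|G\|_\infty\le C,\ n|\gamma|+\|M\|_*\le Cx\}.$$
On $\mathcal C$,
$$\mathbb E\mathcal L(G)=\sum_{i,t}\int_0^{G_{it}}\big(F_{it}(Q_{it}(u)+z)-u\big)dz\gtrsim x^2.$$
The inequality follows by shrinking each upper limit by a constant factor, since $f_{it}\ge1/(2K)$ within $1/(2K^2)$ of the quantile.

Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) bound $\mathbb E\sup_{\mathcal C}|\mathcal L-\mathbb E\mathcal L|$ by $C\,\mathbb E\sup_{\mathcal C}|\langle\epsilon,G\rangle|$, where $\epsilon$ is a Rademacher matrix. This is $\lesssim x(\mathbb E\|\epsilon\|+1)\lesssim\lambda x$. By (A.2) with $v\lesssim x^2$, the supremum itself is $\lesssim\lambda x$ outside an event of superpolynomially small probability. Thus $x^2\lesssim\lambda x$, which is false when $x$ is a large multiple of $\lambda$. □

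**Lemma A2.** *We have $\sum_\nu n^2|\hat\gamma_\nu-\gamma_\nu|^2\preceq n$. For $c=1,\dots,4$,*
$$Z^c_\nu-X\cdot\hat\gamma_\nu=H_\nu+B^c_\nu+R^c_\nu+V^c_\nu,$$
*where the following hold in each layer.*

*(i) $\mathbf B^c$ and $\mathbf R^c$ depend only on the fold assignment and the outcomes in folds 0 and 1. They satisfy $\|\mathbf B^c\|\preceq\sqrt n/m$ and $\|\mathbf R^c\|_F\preceq\sqrt n$.*

*(ii) Given the assignment and the outcomes outside fold $c$, the vectors $v_{it}=(V^c_{\nu,it})_\nu\in\mathbb R^m$ are independent and centered, with $|v_{it}|\lesssim\sqrt m$ and $\|\mathbb Ev_{it}v_{it}'\|\lesssim1$. In particular, $\|V^c_\nu\|\preceq\sqrt n$.*

*Proof.* Fix a cell and drop its index. Let $e_k=\tilde Q_k-Q(u_k)$ and $s_k=(Q(u_k)-Q(u_{k-1}))/h$. Let $\tilde f_k$ be the average of $f$ on $[\tilde Q_{k-1},\tilde Q_k]$. Define the step function $\mu$ by $\mu_k=2\tilde s_k-\tilde s_k^2\tilde f_k$. For cells outside fold 0, it is the conditional mean of $\Psi$ given the pilot.

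The average of $f$ on $[Q(u_{k-1}),Q(u_k)]$ is $1/s_k$. With $\dot e_k=\tilde s_k-s_k=(e_k-e_{k-1})/h$, it follows that
$$|\mu_k-s_k|=\big|\dot e_k^2/s_k+\tilde s_k^2(\tilde f_k-1/s_k)\big|\lesssim\dot e_k^2+|e_k|+|e_{k-1}|.$$

I next use a discrete form of the pointwise interpolation inequality of Maz'ya and Shaposhnikova (1999). We have $|\dot e_k|\le K$ and $|\dot e_{k+1}-\dot e_k|\le2K^4h$. If $\dot e_k\ne0$, then for large $C$ there are $\lceil|\dot e_k|/(Ch)\rceil$ consecutive bins, including bin $k$, on which $\dot e$ has constant sign and magnitude at least $|\dot e_k|/2$. The average of $|e|$ over their endpoints is $\gtrsim\dot e_k^2$. The discrete Hardy–Littlewood maximal operator is bounded on $\ell_2$, so $\sum_k\dot e_k^4\lesssim\sum_ke_k^2$.

The true quantiles lie in the polyhedron of Step 1, so projecting onto it does not increase the Euclidean error. Summing over cells and applying Lemma A1 and Parseval's identity gives
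$$\sum_\nu\|R^o_\nu\|_F^2\preceq n,\qquad R^o_\nu\equiv\int(\mu-s)\psi_\nu .$$

Now define
$$B^c_\nu=(\omega^c-1)\circ S_\nu,\qquad V^c_\nu=\omega^c\circ\int(\Psi-\mu)\psi_\nu,\qquad R^c_\nu=\omega^c\circ R^o_\nu-X\cdot(\hat\gamma_\nu-\gamma_\nu).$$
Since $s$ is bounded and Lipschitz, $\|S_\nu\|_\infty\lesssim m^{-3/2}$. Thus (A.1) gives $\|B^c_\nu\|\preceq\sqrt n\,m^{-3/2}$, which proves the bound on $\mathbf B^c$. Also, (A.3) gives
$$\|H_\nu\|_*\lesssim nm^{-3/2}. \tag{A.4}$$

For a step function $g$, the part of $\int\Psi g$ that depends on $Y$ equals $-\tilde s_kg_k$ if $Y\in(\tilde Q_{k-1},\tilde Q_k]$, and zero if $Y$ is in none of these intervals. Each interval has probability at most $K^2h$. So this part is bounded by $K\|g\|_\infty$ and has second moment $\lesssim\|g\|_{\mathcal U}^2$. Taking $g=\sum w_\nu\psi_\nu$ with $|w|=1$ proves (ii), the last claim following from (A.1).

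Finally, $\hat\gamma_\nu-\gamma_\nu=\mathcal A(H_\nu+B^1_\nu+\omega^1\circ R^o_\nu+V^1_\nu)$. By (A.4) and the scalar case of (A.1),
$$n|\hat\gamma_\nu-\gamma_\nu|\preceq\sqrt n\,m^{-3/2}+1+\|R^o_\nu\|_F .$$
Squaring and summing proves the first claim of the lemma, and hence the bound on $\mathbf R^c$. □

*Proof of Lemma 1.* If $m^3\le n$, optimality of the truncated singular value decomposition gives $\|E_\nu\|\le2\|B^1_\nu+R^1_\nu+V^1_\nu\|\preceq\sqrt n$. Otherwise, (A.4) gives $\|E_\nu\|_F\lesssim nm^{-3/2}\le\sqrt n$. Since $E_\nu$ has bounded rank, this and Lemma A2 prove (i).

For (ii), write
$$\Delta(u)=\Delta(u_-)+\sum_\nu\big(X\cdot(\hat\gamma_\nu-\gamma_\nu)-E_\nu\big)\phi_\nu(u)+(Q^h-Q)(u).$$
The errors of $\bar\beta$ and $\bar L$ decompose in the same way. Lemma A1 controls the first term. For the second, use (i), the fact that there are $O(\log n)$ layers, and the bound within each layer
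$$\sum_\nu|\phi_\nu(u)-\phi_\nu(v)|\lesssim m^{-1/2}\wedge m^{1/2}|u-v|\le|u-v|^{1/2}\wedge\sqrt n\,|u-v|.$$
The entries of $Q^h-Q$ are $O(h^2)$ and $O(h)$-Lipschitz, so the third term is $O(\sqrt n)$-Lipschitz in Frobenius norm. Its component $L_0^h-L_0$ has rank at most $3\bar r$. Hence (A.3) gives $n|\beta_0^h-\beta_0|+\|L_0^h-L_0\|_*\lesssim nh^2\lesssim1$. □

*Proof of Lemma 2.* By Lemma A2, $\mathbf W^c=\mathbf E+\mathbf O^c+\mathbf V^c$, where $\mathbf O^c=\mathbf B^c+\mathbf R^c$ satisfies $\|\mathbf O^c\|\preceq\sqrt n$. Let $P_*$ project onto the leading $d_m$ left singular vectors of $\mathbf E$. Lemma 1 gives
$$\|P_*^\perp\mathbf E\mathbf E'\|=\|P_*^\perp\mathbf E\|^2\le\|\mathbf E\|_F^2/d_m\preceq n. \tag{A.5}$$

*The exhaustive rule.* I first show that $\|\mathbf V^2\|_\diamond\preceq\sqrt n$, conditioning as in Lemma A2(ii). Fix $d\le d_m$. For a collection $\Gamma=(\Gamma_\nu)$ of $d\times d$ matrices, define the seminorm
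$$\mathcal Z(\Gamma)=\sup_{U_1,U_2}\sum_\nu\langle V^2_\nu,U_1\Gamma_\nu U_2'\rangle,$$
where $U_1$ and $U_2$ have $d$ orthonormal columns. Then $\|\mathbf V^2\|_{(d)}$ is the supremum of $\mathcal Z$ over the ball $\sum\|\Gamma_\nu\|_F^2\le1$. It is at most twice the maximum over a $1/2$-net with at most $5^{md^2}$ points.

Fix $\Gamma$ in the net, and put
$$\Sigma_1=\sum\Gamma_\nu\Gamma_\nu'+I/d,\qquad\Sigma_2=\sum\Gamma_\nu'\Gamma_\nu+I/d,\qquad\tilde\Gamma_\nu=\Sigma_1^{-1/2}\Gamma_\nu\Sigma_2^{-1/2}.$$
Both $\sum\tilde\Gamma_\nu\tilde\Gamma_\nu'$ and $\sum\tilde\Gamma_\nu'\tilde\Gamma_\nu$ have norm at most $d$. Also $\|U_j\Sigma_j^{1/2}\|_F^2\le2$ for $j=1,2$. Vectorizing these two matrices shows that
$$\mathcal Z(\Gamma)\le2\Big\|\sum_\nu V^2_\nu\otimes\tilde\Gamma_\nu\Big\|.$$
The matrix on the right has independent centered blocks $\sum_\nu v_{it,\nu}\tilde\Gamma_\nu$. By Lemma A2(ii), (A.1) applies with $b\lesssim\sqrt{md}$ and $\sigma^2\lesssim nd$. Hence $\mathbb E\mathcal Z(\Gamma)\lesssim\sqrt{nd}\log n$.

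Next, (A.2) applies to $\mathcal Z(\Gamma)$ with $v\lesssim m\sum_\nu\|\Gamma_\nu\|_F^2\le m$. A union bound over the net and (2.2) give
$$\|\mathbf V^2\|_{(d)}\preceq\sqrt{nd}+md\lesssim\sqrt{nd},$$
as required.

The norm $\|\cdot\|_\diamond$ is at most the operator norm, because $\|\Pi_1\mathbf M\|_F^2\le d\|\mathbf M\|^2$. Left multiplication by $P^\perp$ does not increase it, because $\Pi_1P^\perp$ is a contraction of rank at most $d$. The definition of $P$ and (A.5) therefore give
$$\|P^\perp\mathbf E\|_\diamond\le\|P_*^\perp\mathbf E\|_\diamond+2\|\mathbf O^2+\mathbf V^2\|_\diamond\preceq\sqrt n .$$
So $\|P^\perp\mathbf E\|_{(d)}\preceq\sqrt{nd}$ for $d\le d_m$. The same holds for $d>d_m$, since $\|\mathbf E\|_F^2\preceq nd_m$.

Now let $\|G\|_F\le1$. Split its singular value decomposition into $O(\log n)$ pieces $G_l$, where $G_l$ contains the singular values with indices in $[2^l,2^{l+1})$. Then $\operatorname{rank}G_l\le2^l$ and $\|G_l\|\le2^{-l/2}$. If $\Pi_1,\Pi_2$ project onto its singular spaces,
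$$|\langle P^\perp E_\nu,G_l\rangle|\le2^{-l/2}\sqrt{6\bar r}\,\|\Pi_1P^\perp E_\nu\Pi_2\|_F .$$
Taking Euclidean norms over $\nu$ and summing over $l$ yields
$$\kappa(P^\perp\mathbf E)\lesssim\sum_l2^{-l/2}\|P^\perp\mathbf E\|_{(2^l)}\preceq\sqrt n.$$

*The spectral rule.* Let $\mathbf M$ be an $N\times mT$ matrix that does not depend on the outcomes in fold $c$. Let $M_{[t]}$ be the $N\times m$ matrix of the $t$th columns of its blocks, and let $\mathbf e_i$ be the $i$th unit vector. Then
$$\mathbf V^c\mathbf M'=\sum_{i,t}\mathbf e_i(M_{[t]}v_{it})'.$$
Here (A.1) applies with $b\lesssim\sqrt m\|\mathbf M\|$ and $\sigma^2\lesssim\|\mathbf M\|_F^2\vee N\|\mathbf M\|^2\lesssim n\|\mathbf M\|^2$. Thus $\|\mathbf V^c\mathbf M'\|\preceq\sqrt n\|\mathbf M\|$.

Since $\|\mathbf E\|+\|\mathbf W^3\|\preceq\sqrt{nm}$, each term on the right of
$$\mathbf W^2(\mathbf W^3)'-\mathbf E\mathbf E'=\mathbf V^2(\mathbf W^3)'+(\mathbf E+\mathbf O^2)(\mathbf V^3)'+(\mathbf E+\mathbf O^2)(\mathbf O^3)'+\mathbf O^2\mathbf E'$$
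has norm $\preceq n\sqrt m$. By the definition of $P$ and (A.5),
$$\|P^\perp\mathbf E\|^2\le\|P^\perp\mathbf E\mathbf E'\|\le\|P_*^\perp\mathbf E\mathbf E'\|+2\|\mathbf W^2(\mathbf W^3)'-\mathbf E\mathbf E'\|\preceq n\sqrt m .$$

Let $\Pi_\nu$ project onto the row space of $E_\nu$. The sum $\sum w_\nu P^\perp E_\nu$ is $P^\perp\mathbf E$ times the vertical stack of the $w_\nu\Pi_\nu$. That stack has Frobenius norm at most $\sqrt{6\bar r}|w|$. Hence $\kappa(P^\perp\mathbf E)\preceq\sqrt n\,m^{1/4}$. We also have $\kappa(P^\perp\mathbf E)\le\|\mathbf E\|_F\preceq n/m$. Using the first bound for $m\le n^{2/5}$ and the second otherwise completes the proof. □

## Appendix B Proof of Theorem 1

Truncation does not increase the error and makes it bounded. By Lemma 2, it is enough to show that the untruncated estimator satisfies
$$\|\hat\beta-\beta_0\|_{\mathcal U}\preceq n^{-1}+n^{-3/2}\max_{\rm layers}\kappa(P^\perp\mathbf E). \tag{B.1}$$

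By Lemma A2,
$$\hat s-s=-\sum_\nu P^\perp E_\nu\psi_\nu+\sum_\nu PV^4_\nu\psi_\nu+\Omega, \tag{B.2}$$
where
$$\Omega=\sum_\nu\big(X\cdot(\hat\gamma_\nu-\gamma_\nu)+PB^4_\nu+PR^4_\nu\big)\psi_\nu+\frac{d}{du}(Q^h-Q).$$
In each layer, $\|P\mathbf B^4\|_F^2\le d_m\|\mathbf B^4\|^2\preceq n$. The last term of $\Omega$ has entries $O(h)$. Therefore $\int\|\Omega\|_F^2\preceq n$. Moreover $\|P\mathbf V^4\|_F^2\preceq d_mmn\le n^2$ and $\|\mathbf E\|_F^2\preceq n^2$, so $\int\|\hat s\|_F^2\preceq n^2$.

Let $\Theta_{it}(u)=F_{it}(\bar Q_{it}(u))-u$. Then $\hat\beta-\beta_0=\Upsilon_1+\Upsilon_2+\Upsilon_3-\Upsilon_4$, where
$$\begin{aligned}
\Upsilon_1&=\bar\beta-\beta_0-\mathcal A(\omega^5\circ\Delta),&\Upsilon_2&=\mathcal A\big(\omega^5\circ(\Delta-s\circ\Theta)\big),\\
\Upsilon_3&=\mathcal A\big(\omega^5\circ\hat s\circ(u+\Theta-\mathbb 1(Y\le\bar Q))\big),\qquad&\Upsilon_4&=\mathcal A\big(\omega^5\circ(\hat s-s)\circ\Theta\big).
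\end{aligned}$$

**Bound on $\Upsilon_1$.** We have
$$\Upsilon_1=-\mathcal A\big((\omega^5-1)\circ(X\cdot(\bar\beta-\beta_0))\big)-\mathcal A\big(\omega^5\circ(\bar L-L_0)\big).$$
By (A.1) and Assumption 4, $|\mathcal A((\omega^5-1)\circ X_l)|\preceq n^{-1}$ and $\|\omega^5\circ A_j\|\preceq\sqrt n$. Lemma 1(ii) gives $\sup_u|\Upsilon_1|\preceq n^{-1}$.

**Bound on $\Upsilon_2$.** Assumption 2 gives $|\Delta_{it}-s_{it}\Theta_{it}|\lesssim\Delta_{it}^2$. Hence $\sup_u|\Upsilon_2|\lesssim n^{-2}\sup_u\|\Delta\|_F^2\preceq n^{-1}$.

**Bound on $\Upsilon_3$.** Given the assignment and the outcomes outside fold 5, each coordinate is a sum of independent centered elements of $L^2(\mathcal U)$. Their norms are $\lesssim n^{-2}\|\hat s_{it}\|_{\mathcal U}$. By (A.2), $\|\Upsilon_3\|_{\mathcal U}\preceq n^{-1}$.

**Bound on $\Upsilon_4$.** Its $j$th coordinate is $(NT)^{-1}\langle\hat s-s,G\rangle$, with $G(u)=\omega^5\circ A_j\circ\Theta(u)$. Since $\Theta_{it}=\int_0^{\Delta_{it}}f_{it}(Q_{it}+z)\,dz$, we have $|\Theta_{it}|\le K|\Delta_{it}|$ and
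$$|\Theta_{it}(u)-\Theta_{it}(v)|\le K|\Delta_{it}(u)-\Delta_{it}(v)|+K^2|u-v||\Delta_{it}(v)|.$$
By Lemma 1(ii), simultaneously for all $u,v$,
$$\|G(u)\|_F\preceq\sqrt n,\qquad\|G(u)-G(v)\|_F\preceq\sqrt{n|u-v|}\wedge n|u-v|. \tag{B.3}$$
I treat the three parts of (B.2) in reverse order.

First, the Cauchy–Schwarz inequality gives $\|\langle\Omega,G\rangle\|_{\mathcal U}\preceq n$.

Second, the noise in one layer contributes
$$\sum_{i,t}\Big(\sum_\nu V^4_{\nu,it}\psi_\nu(u)\Big)(PG(u))_{it}.$$
Neither $P$ nor $G$ depends on the outcomes in fold 4. The inner sum is centered and bounded by $Cm$. By (A.2), the $L^2(\mathcal U)$ norm of this contribution is $\preceq m\sqrt n\le n$.

Third, fix a layer and write $M(u)=\sum_\nu P^\perp E_\nu\psi_\nu(u)$ and $\kappa=\kappa(P^\perp\mathbf E)$. Orthonormality gives, for every matrix $G_0$ that does not vary with $u$,
$$\int_{\mathcal U}\langle M(u),G_0\rangle^2du\le\kappa^2\|G_0\|_F^2. \tag{B.4}$$
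This inequality is deterministic, so $G_0$ may depend on the data.

Let $u^{(l)}$ be the left endpoint of the dyadic interval of length $\ell2^{-l}$ containing $u$. Then
$$G(u)=G(u_-)+\sum_{l\ge1}\big(G(u^{(l)})-G(u^{(l-1)})\big).$$
The $l$th increment takes at most $2^l$ values. Applying (B.4) to each value and using (B.3) gives
$$\|\langle M,G\rangle\|_{\mathcal U}\preceq\kappa\sum_{l\ge0}2^{l/2}\big(\sqrt{n2^{-l}}\wedge n2^{-l}\big)\lesssim\kappa\sqrt n\log n .$$
Summing over the $O(\log n)$ layers and dividing by $NT$ proves (B.1). □

## Appendix C Proof of Theorem 2

In this appendix a prime denotes a derivative. Let $\sigma_{it}=1+X_{it}\in\{1,2\}$. Fix a Lipschitz density whose distribution function is the identity on $\mathcal U$; a trapezoid will do. Under $\mathbb P_0$, the $Y_{it}/\sigma_{it}$ are independent with this density. Then $Q_{it}(u)=X_{it}u+u$ on $\mathcal U$.

**The hidden factor.** Let $m=\lceil n^{2/5}D^{1/5}\rceil$, so $n^{2/5}\le m\le2\sqrt n$. Let $\chi$ be a smooth function supported in $\mathcal U$ and equal to one on its middle third. Divide that third into $m$ equal intervals. Let $\zeta_k$ be the copy, on the $k$th interval, of a fixed nonzero smooth function supported in $(0,1)$. For $\theta\sim N(0,I_m)$, set
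$$\varphi_\theta=\eta\Big(n^{-1/2}\chi+m^{-2}\sum_{k=1}^m\sin(\theta_k)\zeta_k\Big).$$
Independently, draw labels $a_i,b_t$ uniformly from $\{1,2,3\}$, and let $\xi_{it}=\mathbb 1(a_i=b_t)$.

I will construct quantile functions for the two types $\xi=0,1$ that differ by exactly $\varphi_\theta$, and whose mixture is exactly the null distribution, for both values of $\sigma$.

**A fixed point.** Let $\mathcal T(\varepsilon)$ be the set of $C^1$ functions on $\mathbb R$ that vanish outside $\mathcal U$ and satisfy
$$\|\tau\|_\infty\le\varepsilon n^{-1/2},\qquad\|\tau'\|_\infty\le\varepsilon/m,\qquad\operatorname{Lip}(\tau')\le\varepsilon .$$
It is complete under the metric $\|\tau'-\tilde\tau'\|_{\mathcal U}$. Define $\mathcal I\tau=\mathrm{id}-(\mathrm{id}+\tau)^{-1}$. At $w=(\mathrm{id}+\tau)^{-1}(v)=v-\mathcal I\tau(v)$,
$$\mathcal I\tau(v)=\tau(w),\qquad(\mathcal I\tau)'(v)=\frac{\tau'(w)}{1+\tau'(w)}. \tag{C.1}$$
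Thus $\mathcal I$ maps $\mathcal T(\varepsilon)$ into $\mathcal T(\varepsilon/(1-\varepsilon)^3)$.

The inverses of $\mathrm{id}+\tau$ and $\mathrm{id}+\tilde\tau$ differ uniformly by at most $\|\tau'-\tilde\tau'\|_{\mathcal U}/(1-\varepsilon)$. By (C.1) and a change of variables, $\mathcal I$ is Lipschitz with constant
$$(1+\varepsilon)^{1/2}(1-\varepsilon)^{-2}+\varepsilon(1-\varepsilon)^{-3}.$$
For small $\varepsilon$, it therefore maps into $\mathcal T(3\varepsilon/2)$ and is $3/2$-Lipschitz. Since $m^{-2}\le n^{-1/2}$, Taylor expansion in (C.1) also gives, uniformly,
$$\mathcal I\tau=\tau-\tau\tau'+O(\varepsilon^3/n),\qquad(\mathcal I\tau)'=\tau'+O(\varepsilon^2n^{-1/2}). \tag{C.2}$$

Take $\varepsilon=C\eta$ with $C$ large enough that every $\varphi_\theta$ lies in $\mathcal T(\varepsilon/6)$, and take $\eta_0$ small. The map $\tau\mapsto3\varphi_\theta/(2\sigma)-\mathcal I\tau/2$ is a $3/4$-contraction of $\mathcal T(\varepsilon)$. Its fixed point $\tau=\tau_{\sigma,\theta}$ satisfies
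$$\tfrac23\tau+\tfrac13\mathcal I\tau=\varphi_\theta/\sigma,\qquad\|\tau_{\sigma,\theta}'-\tau_{\sigma,\tilde\theta}'\|_{\mathcal U}\le6\|\varphi_\theta'-\varphi_{\tilde\theta}'\|_{\mathcal U}\lesssim\eta m^{-3/2}|\theta-\tilde\theta|. \tag{C.3}$$
Combining (C.2) and (C.3),
$$\tau=\varphi_\theta/\sigma+O(\eta^2n^{-1/2}m^{-1}),\qquad\tau'=\varphi_\theta'/\sigma+O(\eta^2n^{-1/2}). \tag{C.4}$$

**The alternatives.** Given $\theta$ and the labels, let the $Y_{it}/\sigma_{it}$ be independent. Their quantile functions are unchanged outside $\mathcal U$. On $\mathcal U$, with $\sigma=\sigma_{it}$, they are
$$q_{0,\sigma}=\mathrm{id}-\tfrac13\mathcal I\tau_{\sigma,\theta}\ \text{ if }\xi_{it}=0,\qquad q_{1,\sigma}=\mathrm{id}+\tfrac23\tau_{\sigma,\theta}\ \text{ if }\xi_{it}=1 .$$
By (C.3), $\sigma(q_{1,\sigma}-q_{0,\sigma})=\varphi_\theta$. Hence (2.1) holds exactly, with
$$\beta_0=\beta_\theta\equiv2q_{0,2}-q_{0,1},\qquad L_{0,it}=q_{0,1}+\xi_{it}\varphi_\theta .$$
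The entries of $L_0(u)$ depend only on $(a_i,b_t)$, so its rank is at most three.

At $z=u+\frac23\tau(u)$, the distribution function of type 1 equals $u$, and that of type 0 equals $u+\tau(u)$. Their average with weights $1/3$ and $2/3$ is $z$. Consequently, the likelihood ratio of a cell with respect to $\mathbb P_0$ is
$$1+\bar\xi_{it}\,g_{\sigma_{it},\theta}(Y_{it}/\sigma_{it}),\qquad\bar\xi_{it}=\xi_{it}-\tfrac13,\qquad g_{\sigma,\theta}=-\tfrac32\big(\mathcal I(\tfrac23\tau_{\sigma,\theta})\big)'.$$
Each $g_{\sigma,\theta}$ vanishes outside $\mathcal U$, integrates to zero, is $O(\eta)$-Lipschitz and is bounded by $C\eta/m$. Assumptions 1–3 therefore hold once $K$ is large enough.

**Separation.** By (C.2)–(C.4),
$$\sigma q_{0,\sigma}(u)=\sigma u-\frac{\varphi_\theta}3+\frac{2\varphi_\theta\varphi_\theta'}{9\sigma}+O(\eta^3/n),\qquad\text{so}\qquad\beta_\theta(u)=u-\frac{\varphi_\theta\varphi_\theta'}9+O(\eta^3/n).$$
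On the middle third of $\mathcal U$, $\varphi_\theta\ge\eta n^{-1/2}/2$. With probability $1-o(1)$, $\sum_k\sin^2\theta_k\ge m/4$, and then the $L^2$ norm of $\varphi_\theta'$ on that third is $\gtrsim\eta/m$. Since $m\le2\sqrt n$, the remainder is dominated when $\eta_0$ is small. This gives
$$\|\beta_\theta-\mathrm{id}\|_{\mathcal U}\gtrsim\eta^2n^{-1/2}m^{-1}\gtrsim\eta^2n^{-9/10}D^{-1/5}.$$

**Statistics of low degree.** The next expansion follows Kunisky (2024). Multiplying out the cell likelihood ratios and averaging over the prior gives
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\sum_S\Lambda_S,\qquad\Lambda_S=\Big(\mathbb E\prod_{(i,t)\in S}\bar\xi_{it}\Big)\,\mathbb E_\theta\prod_{(i,t)\in S}g_{\sigma_{it},\theta}(Y_{it}/\sigma_{it}),$$
where $S$ ranges over sets of cells and $\Lambda_\emptyset=1$. Under $\mathbb P_0$, $\Lambda_S$ is centered in each coordinate of $S$. The $\Lambda_S$ are thus mutually orthogonal, and those with $|S|>2D$ are orthogonal to $\Phi$. By the Cauchy–Schwarz inequality, part (i) follows from
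$$\sum_{1\le|S|\le2D}\mathbb E_0\Lambda_S^2\lesssim\eta^2. \tag{C.5}$$

Let stars denote independent copies, and put $\varrho=\max_\sigma|\int g_{\sigma,\theta}\,g_{\sigma,\theta^*}|$. Every term in the expansion of $\mathbb E\langle\bar\xi,\bar\xi^*\rangle^k$ is a square. Therefore
$$\sum_{|S|=k}\mathbb E_0\Lambda_S^2\le\mathbb E\varrho^k\sum_{|S|=k}\Big(\mathbb E\prod_S\bar\xi_{it}\Big)^2\le\mathbb E\varrho^k\,\frac{\mathbb E\langle\bar\xi,\bar\xi^*\rangle^k}{k!}. \tag{C.6}$$

Let $e(a)$ be the $a$th unit vector of $\mathbb R^3$ minus $(\frac13,\frac13,\frac13)$. Then $\bar\xi_{it}=\langle e(a_i),e(b_t)\rangle$, and
$$\langle\bar\xi,\bar\xi^*\rangle=\Big\langle\sum_ie(a_i)\otimes e(a_i^*),\ \sum_te(b_t)\otimes e(b_t^*)\Big\rangle .$$
These are two independent sums of bounded, centered, independent vectors in $\mathbb R^9$. The norm of each has $k$th moment at most $(Cnk)^{k/2}$. So the last fraction in (C.6) is at most $(Cn)^k$.

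By (C.3), the Lipschitz property of $\mathcal I$ and the bound $\|g_{\sigma,\theta}\|_{\mathcal U}\lesssim\eta/m$, the integral $\int g_{\sigma,\theta}\,g_{\sigma,\theta^*}$ is $C\eta^2m^{-5/2}$-Lipschitz in $(\theta,\theta^*)$. Its mean is $\|\mathbb E_\theta g_{\sigma,\theta}\|_{\mathcal U}^2$. By (C.2) and (C.4), $g_{\sigma,\theta}=-\varphi_\theta'/\sigma+O(\eta^2n^{-1/2})$. Since $\mathbb E\varphi_\theta'=\eta n^{-1/2}\chi'$, the mean is $O(\eta^2/n)$.

A 1-Lipschitz function of a standard Gaussian vector is within $C\sqrt k$ of its mean in $L^k$ (Wainwright, 2019, Theorem 2.26). Because $m^{5/2}\ge n\sqrt D$, for $k\le2D$ we obtain
$$(\mathbb E\varrho^k)^{1/k}\lesssim\eta^2\big(n^{-1}+\sqrt k\,m^{-5/2}\big)\lesssim\eta^2/n .$$
Thus (C.6) is at most $(C\eta^2)^k$. For small $\eta_0$, summing over $k$ proves (C.5).

**Estimators of low degree.** Fix $\eta=\eta_0$, small enough that $C\eta\le1$ in part (i). Suppose $\hat\beta$ has coordinate degree at most $D$ and finite risk $\mathcal R$. Then $\Phi=\|\hat\beta-\mathrm{id}\|_{\mathcal U}^2$ has coordinate degree at most $2D$, and $\mathbb E_0\Phi^2\le\mathcal R^4$. Part (i) gives $\mathbb E_1\Phi\le2\mathcal R^2$. By Minkowski's inequality under the joint law of the parameter and the data,
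$$n^{-9/10}D^{-1/5}\lesssim\big(\mathbb E\|\beta_\theta-\mathrm{id}\|_{\mathcal U}^2\big)^{1/2}\le\mathcal R+(\mathbb E_1\Phi)^{1/2}\le(1+\sqrt2)\mathcal R .$$
This proves part (ii). □
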